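# No hard phase in the neural-prior stochastic block model with Gaussian weights, at any depth

Claude

*Autonomous unpublished manuscript*

## Abstract

In the neural-prior stochastic block model a neural network turns node features into community labels, and a sparse graph is drawn from these labels. Duranthon and Zdeborová introduced the model and studied a single layer with the cavity method. For Gaussian weights they conjectured that their algorithm AMP–BP is always Bayes-optimal, and they left deep networks open. We treat networks of any fixed depth, with all weights Gaussian and unknown, hidden widths diverging at arbitrary rates, and correlated features. We prove that the state evolution of AMP–BP has at most one non-trivial fixed point, for every average degree and signal-to-noise ratio. We deduce the limiting mutual information and the Bayes-optimal overlap. We show that a version of AMP–BP reaches this overlap in polynomial time, with or without revealed labels. The main new tool is a differential inequality for belief propagation on trees.

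## 1 Introduction

The stochastic block model (SBM) is the standard test case for community detection, largely because its best achievable performance can be computed. To include node features, Duranthon and Zdeborová (2023) proposed the neural-prior SBM, where the communities are the outputs of a neural network fed with the features.

Their analysis is heuristic at bounded degree. It concerns one layer and isotropic features, a case they call the GLM–SBM. They combined approximate message passing (AMP) with belief propagation (BP), and conjectured that the fixed point of largest free entropy is Bayes-optimal. With binary weights they found competing fixed points, hence a hard phase where the algorithm falls short of the optimum. With Gaussian weights their simulations showed no competition, and they conjectured that a hard phase never occurs. They named correlated features, and multi-layer networks whose weights must be learned, as further problems.

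We prove that there is no hard phase with Gaussian weights, in a setting that includes both extensions. The optimal overlap is determined by one scalar equation, and a polynomial-time algorithm attains it to any fixed accuracy. No condition is placed on the degree, the signal strength, the aspect ratio or the fraction of revealed labels.

The central step is to show that the scalar equation has at most one positive solution (Section 5). Given uniqueness, the performance of the algorithm bounds the mutual information from both sides. The two bounds coincide, which forces the algorithm to be optimal.

## 2 The deep neural-prior stochastic block model

### 2.1 Definition

**Features.** The $N$ nodes carry independent features $F_\mu\sim\mathcal N(0,\Sigma/M)$, the rows of $F\in\mathbb R^{N\times M}$. We let $N/M\to\alpha\in(0,\infty)$. The matrix $\Sigma$ is positive definite, with bounded norm and $\operatorname{tr}\Sigma=M$. Its spectral distribution converges to $\pi_\Sigma$, and $\chi=\int x^2\,d\pi_\Sigma$.

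**Network.** The labels are $s_\mu=\operatorname{sign}z_\mu$, where
$$z_\mu=\frac{W^{(L)}}{\sqrt{M_{L-1}}}\,\varphi_{L-1}\Big(\cdots\frac{W^{(2)}}{\sqrt{M_1}}\,\varphi_1(W^{(1)}F_\mu)\Big)\in\mathbb R .$$
All weights are independent standard Gaussians, and none is observed. The depth $L$ is fixed and the hidden widths $M_1,\dots,M_{L-1}$ tend to infinity at arbitrary rates.

Each $\varphi_l$ is Lipschitz and $C^1$ outside a finite set. Writing $Z$ for a standard Gaussian, we assume $\mathbb E\varphi_l(Z)=0$, $\mathbb E\varphi_l(Z)^2=1$ and
$$\kappa:=\prod_{l<L}\big(\mathbb E\varphi_l'(Z)\big)^2>0 .$$
Rescaled tanh and centered, rescaled ReLU are examples. Always $\kappa\le1$. The Gaussian GLM–SBM is the case $L=1$, $\Sigma=I$, for which $\kappa=\chi=1$.

**Graph and revealed labels.** Fix $0<\lambda^2\le c$ and put $\beta=\lambda/\sqrt c$. Given $s$, each pair is an edge of $G$ independently with probability $c(1+\beta s_\mu s_\nu)/N$. Independently for each node, $y_\mu=s_\mu$ with probability $\rho\in[0,1)$, and $y_\mu=0$ otherwise. We observe $F$ and $Y=(G,y)$, and we know the parameters, including $\Sigma$. Whenever $c$ is varied, $\beta$ is held fixed.

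### 2.2 Related work

For the sparse SBM without features, Mossel et al. (2016) and Abbe et al. (2021) reduced the optimal overlap and the entropy to problems on trees. Yu and Polyanskiy (2022) proved that the BP recursion with a fixed side channel has a unique non-trivial fixed point, by strengthening the stringy tree lemma of Evans et al. (2000). We use their theorem. In our model, however, the output of BP improves the side channel, and this feedback is what produces a hard phase with binary weights. Controlling it requires a quantitative bound. Our Lemma 4 is an infinitesimal variant of the stringy tree lemma, with an extra weight that accounts for the saturation of messages.

Barbier et al. (2019) solved the generalized linear model, and Aubin et al. (2019) the dense limit of the GLM–SBM. For sparse contextual models, where features are generated from labels, Lu and Sen (2020) and Gong et al. (2026) proved sharp weak-recovery thresholds.

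Cui et al. (2023) conjectured that a wide deep network behaves as a noisy linear model when $N$ is proportional to $M$. Camilli et al. (2025) proved this for supervised learning, with smooth odd activations and widths much larger than $N^{2/3}$. We need a version that allows observation through a graph and applies to algorithms, so we construct a coupling. It uses Stein kernels, applied to networks by Favaro et al. (2023), and a continuity argument in the spirit of Polyanskiy and Wu (2016).

Proving optimality by integrating the error of AMP follows Deshpande et al. (2017). Our unsupervised initialization adapts the path counting of Hopkins and Steurer (2017) and Lu and Sen (2020).

## 3 Bayes-optimal estimation of communities

An estimator $\hat s\in\{\pm1\}^N$ has overlap $q_S=|\hat s\cdot s|/N$. We study
$$q_S^{\rm opt}(N)=\sup_{\hat s}\mathbb E\,q_S,\qquad i_N=\tfrac1N I(s;Y\mid F).$$

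Their limits are described on a Galton–Watson tree with root $o$ and Poisson$(c)$ offspring. The root label is uniform, and a child copies its parent with probability $(1+\beta)/2$. For $q\in(0,1)$, each node $i$ carries $y_i$ as above, together with
$$z_i=s_i|Z_i|,\qquad \omega_i=qz_i+\sqrt{q(1-q)}\,Z_i',$$
where all $Z_i,Z_i'$ are independent. The data are the tree and all $(y_i,\omega_i)$. Define
$$m=\mathbb E[s_o\mid\text{data}],\qquad g_*=\mathbb E\Big[\frac{z_o-\omega_o}{1-q}\,\Big|\,\text{data}\Big],\qquad J(q)=\mathbb E g_*^2 .$$

We also allow *noisy* revealed labels, each flipped with a fixed probability below $1/2$. Lemma 1, Proposition 3 and Appendix B hold for them as well. They are used in Appendix D.

**Lemma 1.**

1. Compute $m$ and $g_*$ from the data up to depth $h$, either with or without the labels at depth $h$. Both versions converge in $L^2$ to $m$ and $g_*$ as $h\to\infty$.
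2. $J$ and the law of $(s_o,m)$ are continuous in $(q,c,\rho)$.
3. $J$ and $\mathbb E|m|$ do not decrease when $q$ or $\rho$ increases.

*Proof.* Theorem 1 of Yu and Polyanskiy (2022) states that, for a non-trivial symmetric side channel, the distributional BP recursion converges to the same law from every non-trivial symmetric initial law. The recursion without boundary labels is non-trivial after one step. So the two versions of $m$ are conditional expectations on nested $\sigma$-fields whose second moments have the same limit. This gives (1) for $m$. It follows for $g_*$, which is affine in $m$ given $\omega_o$ and is bounded by $C_q(1+|\omega_o|)$.

For continuous convex $a$, both $\mathbb Ea(m)$ and $\mathbb Eg_*^2$ are then increasing limits, and also decreasing limits, of continuous functions of the parameters. This gives (2).

For (3), realize $\omega_i$ as the value at time $q$ of a Brownian bridge from $0$ to $z_i$. Then $(z_o-\omega_o)/(1-q)$ is a martingale in $q$. Hence $g_*$, like $m$, is a martingale in the filtration of the data. Conditional Jensen gives both monotonicities. ∎

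The features enter through
$$Q(r)=\int\frac{r\kappa^2x^2}{1+r\kappa x}\,d\pi_\Sigma(x),$$
an increasing bijection from $[0,\infty)$ to $[0,\kappa)$. Let $R=Q^{-1}$. The *state evolution* is the map $q\mapsto Q(\alpha J(q))$.

## 4 The AMP–BP algorithm

### 4.1 Algorithm

A *local rule* is a function of a ball of fixed radius around a node, with its marks $(y,\omega)$. It is bounded and has a bounded continuous gradient in $\omega$. It vanishes unless the ball is a tree and all its nodes have degree in $G$ below a fixed bound. By Lemma 1, finitely many rounds of BP followed by a smooth truncation give local rules arbitrarily close to $g_*$ and $m$ in $L^2$.

Let $\rho>0$ and $X=F\Sigma^{-1/2}$. Start from $a^0=0$, $g^{-1}=0$, $q_0=0$ and iterate
$$\begin{aligned}
\omega^n&=Xa^n-(\kappa-q_n)g^{n-1}, & g^n_\mu&=g_n(\text{ball around }\mu;\,y,\omega^n),\\
\Gamma^n&=X^Tg^n-d_na^n, & a^{n+1}&=\kappa\Sigma(I+r_n\kappa\Sigma)^{-1}\Gamma^n .
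\end{aligned}\tag{1}$$
The scalars are computed on the tree with $q=q_n$:
$$r_n=\alpha\mathbb Eg_n^2,\qquad d_n=\alpha\mathbb E\,\partial_{\omega_o}g_n,\qquad q_{n+1}=Q(r_n).$$
The rule $g_0$ is a multiple of $y_o$, and for $n\ge1$ the local rule $g_n$ approximates $g_*$. Each is scaled so that $\mathbb Eg_n^2=\mathbb Eg_ng_*>0$. After a fixed number of steps, a local rule approximating $m$ returns $\hat m\in[-1,1]^N$.

**Estimator.** We clip $\hat m_\mu/\eta$ to $[-1,1]$, for a small constant $\eta$, and round it to a sign without bias.

For $\rho=0$ we first manufacture noisy revealed labels from $F$ and $G$, as described in Appendix D.

### 4.2 Asymptotic optimality theorem

**Theorem 2.** In the model of Section 2.1 the following hold.

**(a)** The equation $q=Q(\alpha J(q))$ has at most one solution in $(0,\kappa)$. Call it $q_*$, and put $q_*=0$ if there is none. State evolution converges to $q_*$ from every point of $(0,\kappa)$.

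**(b)** The mutual information satisfies
$$\lim_{N\to\infty}i_N=\frac12\int_{q_*}^1J(q)\,dq+\frac1{2\alpha}\int_0^{q_*}R(q)\,dq .$$

**(c)** Let $q_S^*=\mathbb E|m|$ at $q=q_*$, with $q_S^*=0$ if $q_*=0$. Then $q_S^{\rm opt}(N)\to q_S^*$.

**(d)** For every $\varepsilon>0$ the algorithm can be tuned to run in polynomial time and achieve $\liminf\mathbb Eq_S\ge q_S^*-\varepsilon$.

Time counts operations on real numbers. Iteration (1) differs from the original AMP–BP in that it runs several truncated BP rounds between AMP updates. For $\rho=0$ it also uses a computed initialization. We do not analyze the original schedule from a random start.

## 5 Uniqueness of the fixed point and phase transition

**Proposition 3.** The function $(1-q)J(q)/q$ is strictly decreasing on $(0,1)$.

Put $t=q/(1-q)$ and $u_i=\omega_i/\sqrt{1-q}$. Then $u_i$ has the $\mathcal N(0,t)$ density $\gamma_t$, and
$$\mathbb E[s_i\mid u_i]=\theta(u_i),\qquad \theta(u)=\operatorname{erf}(u/\sqrt2).$$
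Write $\bar\theta=\sqrt{1-\theta^2}$. For $u>0$,
$$\frac{\theta\theta'}{\bar\theta^2}\le\frac{2u}\pi,\qquad \bar\theta\ge e^{-u^2/\pi},\qquad\frac{\theta'}{\bar\theta}\le\frac\theta u .\tag{2}$$
To see this, use the identities
$$\frac\theta u=\sqrt{\frac2\pi}\int_0^1e^{-u^2w^2/2}dw,\qquad\bar\theta^2=\frac4\pi\int_0^1\frac{e^{-u^2(1+w^2)/2}}{1+w^2}dw ,\tag{3}$$
the second of which is checked by differentiation. Chebyshev's integral inequality gives the first bound in (2), and integration gives the second. Jensen's inequality gives $\theta/u\ge\sqrt{2/\pi}\,e^{-u^2/6}$. The third bound follows because $1/6+1/\pi<1/2$.

Let $m^\circ$ be the posterior mean of $s_o$ given all data except $\omega_o$. Bayes' rule gives
$$g_*=\sqrt{1+t}\;\frac{\theta'(u_o)\,m^\circ}{1+\theta(u_o)\,m^\circ}.$$
The pair $(u_o,m^\circ)$ has density $1+\theta m^\circ$ with respect to the product of its marginals, which are symmetric. Therefore
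$$\frac{J}{t}=\mathbb EA_t(m^\circ),\qquad A_t(x)=\frac{1+t}t\int\theta'^2f_\theta(x)\,\gamma_t\,du,\qquad f_\theta(x)=\frac{x^2}{1-\theta^2x^2}.\tag{4}$$
By (2), $A_t$ is continuous on $[-1,1]$ and $J(q)\le C/\sqrt{1-q}$. As $t$ grows, $A_t$ decreases while $m^\circ$ becomes more informative. We show that the first effect dominates.

### 5.1 A differential inequality on trees

Let $\mathcal C$ be the set of bounded, even, convex $C^2$ functions on $(-1,1)$. Define
$$\mathcal La(x)=\frac x2\int_0^xa''(w)\sqrt{1-w^2}\,dw\ge0,\qquad k=k(t)=\frac{\sqrt t}{\arctan\sqrt t}.$$

**Lemma 4.** Consider a finite tree whose revealed labels, if any, have positive flip probability. Let $x_t$ be $m$ or $m^\circ$. For every $a\in\mathcal C$,
$$\frac d{dt}\mathbb Ea(x_t)\le\frac{k}{t(1+t)}\,\mathbb E\mathcal La(x_t).\tag{5}$$

*Proof.* The expectations depend on $t$ only through finitely many factors $\gamma_t(u_i)$, integrated against a bounded function. They are therefore differentiable and obey the product rule. We check (5) for single observations, then show that the two operations of BP preserve it. An observation $y_i$ satisfies it trivially, as its law does not depend on $t$.

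*One Gaussian observation.* Let $x_t=\theta(u)$. Its derivative term is $\frac1{2t}\mathbb E[u\theta'a'(\theta)]$. Writing $a'$ as an integral of $a''$ and using Tonelli's theorem,
$$\frac d{dt}\mathbb Ea(\theta)=\frac1{1+t}\int_0^\infty a''(\theta)\theta'^2\gamma_t\,du,\qquad
\mathbb E\mathcal La(\theta)=\int_0^\infty a''(\theta)\,\bar\theta\,\theta'\Big(\int_u^\infty\theta\gamma_t\Big)du .$$
By (3), Chebyshev's inequality and (2),
$$\int_u^\infty\theta\gamma_t=\gamma_t(u)\sqrt{\frac2\pi}\int_0^1\frac{t\,e^{-u^2w^2/2}}{1+tw^2}dw\ \ge\ \frac tk\,\frac\theta u\,\gamma_t\ \ge\ \frac tk\,\frac{\theta'}{\bar\theta}\,\gamma_t .$$
This proves (5) in this case.

*Crossing an edge.* The posterior mean $x$ becomes $\beta x$. A change of variables gives $\mathcal L[a(\beta\,\cdot)](x)\le(\mathcal La)(\beta x)$, so (5) is preserved.

*Merging.* Suppose two conditionally independent symmetric observations have posterior means $x_1,x_2$. The expectation of $a$ at the joint posterior mean is the expectation, under the product of the marginals, of
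$$b_a(x_1,x_2)=\frac12\sum_\pm(1\pm x_1x_2)\,a\Big(\frac{x_1\pm x_2}{1\pm x_1x_2}\Big).$$
This function lies in $\mathcal C$ in each variable. By the product rule it suffices to show $\mathcal L_1b_a+\mathcal L_2b_a\le b_{\mathcal La}$, where $\mathcal L_j$ acts on $x_j$.

Put $\tilde a(h)=\cosh h\;a(\tanh h)$ and $D(h)=\int_0^h(\tilde a''-\tilde a)$. Since $\tilde a''-\tilde a=a''(\tanh h)/\cosh^3h$, the function $D$ is odd and nondecreasing, and
$$\cosh h\;\mathcal La(\tanh h)=\tfrac12D(h)\sinh h .$$
By symmetry take $x_j=\tanh h_j$ with $h_1\ge h_2\ge0$, and let $h_\pm=h_1\pm h_2$. Then $\cosh h_1\cosh h_2\,b_a=\frac12[\tilde a(h_+)+\tilde a(h_-)]$. It follows that
$$4\cosh h_1\cosh h_2\,\big(b_{\mathcal La}-\mathcal L_1b_a-\mathcal L_2b_a\big)=c_+D(h_+)+c_-D(h_-),$$
where $c_\pm=\sinh h_\pm-\sinh h_1\mp\sinh h_2$. We have $c_+\ge0$ and $c_++c_-=2\sinh h_1(\cosh h_2-1)\ge0$. As $D(h_+)\ge D(h_-)\ge0$, the right side is nonnegative. ∎

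### 5.2 Proof of Proposition 3

**Lemma 5.** There is a continuous $\Delta(t)>0$ such that, for all $|x|<1$,
$$\partial_tA_t(x)+\frac k{t(1+t)}\mathcal LA_t(x)\le-\Delta(t)A_t(x).$$

*Proof.* We may take $x\in(0,1)$.

*Step 1: a bound on $\mathcal Lf_\theta$.* We have $f_\theta''(x)=2(1+3\theta^2x^2)/(1-\theta^2x^2)^3$. Use $w=\bar\theta\sqrt{f_\theta}$ as the integration variable, and put $S=\bar\theta\sqrt{f_\theta(x)}$. This gives
$$\bar\theta\,\frac{\mathcal Lf_\theta(x)}{f_\theta(x)}=\frac x{S^2}\int_0^S(\bar\theta^2+4\theta^2w^2)\sqrt{1-w^2}\,dw .$$
By Jensen's inequality,
$$\int_0^S\sqrt{1-w^2}\,dw\le S\sqrt{1-\tfrac13S^2},\qquad\int_0^S4w^2\sqrt{1-w^2}\,dw\le\tfrac43S^3\sqrt{1-\tfrac35S^2}\le\tfrac{\sqrt3}2S^2 .$$
Cauchy–Schwarz with $\bar\theta^2+\theta^2=1$ now yields
$$\Big(\bar\theta\,\frac{\mathcal Lf_\theta}{f_\theta}\Big)^2\le\frac{\bar\theta^2x^2}{S^2}-\frac{\bar\theta^2x^2}3+\frac34\theta^2x^2\le1-\frac{x^2}4,\tag{6}$$
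since $\bar\theta^2x^2/S^2=1-\theta^2x^2$.

*Step 2: averaging over $u$.* Let $\langle\cdot\rangle$ be the average under the density proportional to $\theta'^2f_\theta(x)\gamma_t$. Set
$$p=0.64>2/\pi,\qquad\sigma=2-2px^2\in[0.72,2],\qquad\xi=\frac t{1+\sigma t}.$$
By (2), $-\partial_u\log(\theta'^2f_\theta)\ge\sigma u$ for $u>0$. So $|u|$ is stochastically dominated by $|\mathcal N(0,\xi)|$, which gives
$$\langle u^2\rangle\le\xi,\qquad\langle1/\bar\theta\rangle\le\langle e^{pu^2/2}\rangle\le(1-p\xi)^{-1/2}.$$
Differentiating (4), and using (6),
$$-t(1+t)\frac{\partial_tA_t}{A_t}=1+\frac{1+t}2\Big(1-\frac{\langle u^2\rangle}t\Big)\ge B:=1+\frac{1+t}2\Big(1-\frac\xi t\Big),\qquad
\frac{\mathcal LA_t}{A_t}\le\sqrt{\frac{1-x^2/4}{1-p\xi}} .$$
By compactness it remains to prove, for all $x\in[0,1]$,
$$V:=B^2(1-p\xi)>(1-x^2/4)\,k^2 .\tag{7}$$

*Step 3: reduction to the endpoints.* The right side of (7) is affine in $\sigma$. We claim that $V$ is concave in $\sigma$. Let primes denote derivatives in $\xi$, and put $b_1=-B'/B>0$ and $b_2=p/(1-p\xi)$. Then
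$$\partial_\sigma^2V=\xi^3(\xi V''+2V'),\qquad V'/V=-(2b_1+b_2),\qquad V''/V=2b_1^2+4b_1b_2 .$$
Moreover $\xi b_1=(1+t)/(2+3\sigma t+\sigma t^2)\le1/2$. Hence $\xi V''/V\le b_1+2b_2$, which proves the claim. It suffices to check $x=0$ and $x=1$.

At $x=0$ we have $\xi<1/2$ and $B=1+t/2+\xi/2\ge(1+t/3)(1+\xi/2)$. Jensen's inequality applied to $1/k=\int_0^1(1+tw^2)^{-1}dw$ gives $k\le1+t/3$. Finally $(1+\xi/2)^2(1-p\xi)>(1+\xi)(1-2\xi/3)\ge1$, so (7) holds.

At $x=1$ we use the Cusa–Huygens inequality $\sin\phi/\phi\le(2+\cos\phi)/3$ with $\tan\phi=\sqrt t$. It gives $k\le(1+2\sqrt{1+t})/3$, hence $k^2\le\frac59(2+t)$. So (7) follows from the positivity of
$$\begin{aligned}&(1+1.08t+0.36t^2)^2(1+0.08t)-\tfrac5{12}(2+t)(1+0.72t)^3\\
&\quad=\big(\tfrac16-0.1368\,t^2+0.036288\,t^4\big)+t\big(\tfrac7{300}-0.030528\,t^2+0.010368\,t^4\big).\end{aligned}$$
The decimals are exact. Both brackets are quadratics in $t^2$ with negative discriminant, because $0.1368^2<0.024192$ and $0.030528^2<0.00096768$. ∎

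Since $A_t\in\mathcal C$, Lemmas 4 and 5 give, on a finite tree and for $t_1<t_2$,
$$\mathbb EA_{t_2}(m^\circ_{t_2})\le e^{-\int_{t_1}^{t_2}\Delta}\;\mathbb EA_{t_1}(m^\circ_{t_1}).$$
Let the flip probability tend to zero if the labels are noiseless, average over the tree, and let its depth tend to infinity. The inequality survives because $A_t$ is continuous on $[-1,1]$. As $J>0$, this proves Proposition 3. ∎

### 5.3 The fixed point and the transition to partial recovery

**Proof of Theorem 2(a).** Let $\Lambda$ equal $0$ with probability $1-\kappa$, and otherwise equal $\kappa x$ with $x$ drawn from $x\,d\pi_\Sigma(x)$. Then
$$\frac{Q(r)}{r(1-Q(r))}=\frac{\mathbb E[\Lambda/(1+r\Lambda)]}{\mathbb E[1/(1+r\Lambda)]}.$$
Increasing $r$ reweights this average by a decreasing function of $\Lambda$. So $(1-q)R(q)/q$ is nondecreasing, with limit $1/(\kappa^2\chi)$ at $0$.

For later use we include a parameter $\delta\ge0$. By Proposition 3,
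$$\frac{1-q}q\big(R(q)-\delta-\alpha J(q)\big)\tag{8}$$
is continuous and strictly increasing on $(0,\kappa)$. It is positive near $\kappa$: if $\kappa<1$ because $R\to\infty$, and if $\kappa=1$ because $(1-q)(\delta+\alpha J)\to0$.

Hence there is $q_*(\delta)\in[0,\kappa)$ such that (8) is negative below it and positive above it. The continuous nondecreasing map $q\mapsto Q(\delta+\alpha J(q))$ therefore drives every point of $(0,\kappa)$ to $q_*(\delta)$. ∎

This characterization and Lemma 1 show that $q_*$ is continuous in $(c,\rho,\delta)$ and nondecreasing in $\rho$. It is positive when $\rho>0$, since $J$ is then bounded away from zero.

**Corollary 6.** For $\rho=0$, we have $q_S^*>0$ if and only if $\lambda^2T>1$, where $T=1+4\alpha\kappa^2\chi/\pi^2$. Moreover $q_S^*$ is continuous in $\rho\in[0,1)$.

*Proof.* Merge conditionally independent symmetric observations with posterior means $x_j$, and let $S=\mathbb E\sum_jx_j^2$. The merged posterior mean has second moment in $[S/(1+S),S]$. The upper bound follows from $b_a\le x_1^2+x_2^2$ for $a(x)=x^2$. The lower bound follows from Cauchy–Schwarz, since $\mathbb E[s\sum x_j]=S$ and $\mathbb E(\sum x_j)^2\le S+S^2$. Both remain valid with a Poisson number of children.

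For $m$ we have $S=\lambda^2\mathbb Em^2+\mathbb E\theta^2+\rho$, and for $m^\circ$ the term $\mathbb E\theta^2$ is absent. Take $\rho=0$ and $q\to0$. Then $\mathbb E\theta^2\sim2q/\pi$, and (4) gives $J\sim\frac2\pi\mathbb E(m^\circ)^2$.

If $\lambda^2<1$, these bounds give $J/q\to4\lambda^2/(\pi^2(1-\lambda^2))$. If $\lambda^2\ge1$, then $\mathbb Em^2=O(q)$ along a subsequence would contradict $\mathbb Em^2\ge S-S^2$, so $J/q\to\infty$. By (8), $q_*>0$ exactly when $\alpha\lim J/q>1/(\kappa^2\chi)$, that is, when $\lambda^2T>1$.

Continuity where $q_*>0$ follows from Lemma 1. If $q_*=0$, then $\rho=0$ and $\lambda^2<1$, and we use $\mathbb Em^2\le(\mathbb E\theta^2+\rho)/(1-\lambda^2)$. ∎

For $\kappa=\chi=1$ this is the threshold predicted by Duranthon and Zdeborová.

## 6 Conclusions

With Gaussian weights, the optimal overlap of the neural-prior SBM is given by a unique fixed point and can be reached efficiently. The architecture matters only through $\kappa$, and the features only through $\alpha$ and the spectrum of $\Sigma$. Our proof does not cover binary weights, hidden layers of bounded width, or more than two communities.

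## A Reduction to a noisy perceptron

**Poisson graph.** In the appendices each ordered pair $(\mu,\nu)$ carries a Poisson number of arcs with mean $c(1+\beta s_\mu s_\nu)/2N$. This is harmless, for two reasons.

- Forgetting orientations, loops and multiplicities gives a graph within total variation $o(1)$ of $G$, uniformly in $s$. Indeed the squared Hellinger distance is $O(N^{-3})$ per pair. Orientations are pure noise, and the rest has entropy $O(\log N)$. So the limit of $i_N$ and upper bounds on the overlap transfer to $G$.
- Given $s$, the Poisson graph is simple with probability bounded below. On this event it is within total variation $o(1)$ of a randomly oriented $G$. So an algorithm failing with probability $\varepsilon$ fails on $G$ with probability at most $C\varepsilon+o(1)$.

**Noisy perceptron.** The matrix $X$ has independent $\mathcal N(0,1/M)$ entries. Define
$$\tilde s=\operatorname{sign}\tilde z,\qquad\tilde z=Xv+\sqrt{1-\kappa}\,Z,\qquad v\sim\mathcal N(0,\kappa\Sigma),$$
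and generate $\tilde Y$ from $\tilde s$.

**Lemma 7.** The two models can be coupled, with the same $F$, so that in expectation their labels, arcs and revealed labels differ in $o(N)$ places. Their values of $i_N$ differ by $o(1)$.

*Proof.* If $\kappa=1$, every activation is $\pm$ the identity, and the labels have the same law by rotation invariance. Assume $\kappa<1$ and write $z_\mu=\psi(WF_\mu)$, where $W=W^{(1)}$.

*Two inputs.* Let $\mathcal K_l(u)=\mathbb E\varphi_l(Z)\varphi_l(Z')$ for standard Gaussians of correlation $u$, and let $\mathcal K=\mathcal K_{L-1}\circ\dots\circ\mathcal K_1$. Then $\mathcal K(0)=0$, $\mathcal K(1)=1$ and $\mathcal K'(0)=\kappa$.

Suppose $x,x'\in\mathbb R^{M_1}$ are independent of $\psi$. Suppose their coordinate pairs have bounded moments and are, given $F$, i.i.d. centered Gaussian, with variances tending in probability to $1$ and correlation to $u\in[0,1)$. We claim that
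$$\mathbb E\psi(x)\psi(x')\to\mathcal K(u),\qquad\nabla\psi(x)\cdot\nabla\psi(x')\to\mathcal K'(u)\ \text{ in every }L^p,\ p<\infty.\tag{9}$$

Take two independent standard Gaussian directions. Propagate through the network the two inputs and the four directional derivatives. Given one layer, the six-dimensional rows of the next are i.i.d. Gaussian, with covariance the normalized Gram matrix of the incoming vectors. The law of large numbers applies layer by layer, and all moments stay bounded because $\varphi_l'$ is bounded.

In the limit the derivatives are independent of the values, and the two directions are independent of each other. For a given direction, each layer multiplies the covariance of the two derivatives by $\mathbb E\varphi_l'(Z)\varphi_l'(Z')=\mathcal K_l'$, evaluated at the current correlation. Averaging over one direction, and then over both, shows that the first two moments of $\nabla\psi(x)\cdot\nabla\psi(x')$ tend to $\mathcal K'(u)$ and $\mathcal K'(u)^2$. This proves (9).

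*All inputs.* Condition on $F$ and $\psi$, and let $\bar z$ be the mean of $z$. By (9) with $u=0$, $\mathbb E|\bar z|^2=o(N)$. Put $W_u=uW+\sqrt{1-u^2}\,W'$, with $W'$ an independent copy, and
$$T_{\mu\nu}=\int_0^1\nabla\psi(W_uF_\mu)\cdot\nabla\psi(WF_\nu)\,du,\qquad\tau_{\mu\nu}=(F_\mu\cdot F_\nu)\,\mathbb E[T_{\mu\nu}\mid z].$$
The Gaussian covariance identity gives $\mathbb E[(z-\bar z)f(z)]=\mathbb E[\tau\nabla f(z)]$ for smooth test functions $f$. Thus $\tau$ is a Stein kernel of $z-\bar z$.

Let $K=\kappa FF^T+(1-\kappa)I$, the covariance of $\tilde z$ given $F$. Removing the conditioning,
$$\tfrac1N\mathbb E\|\tau-K\|_F^2\le\mathbb E(|F_1|^2T_{11}-K_{11})^2+N\,\mathbb E\big[(F_1\cdot F_2)^2(T_{12}-\kappa)^2\big].$$
This tends to $0$, because (9) gives $T_{11}\to1$ and $T_{12}\to\kappa$ in every $L^p$, while $\mathbb E(F_1\cdot F_2)^4=O(N^{-2})$.

Proposition 3.1 of Ledoux et al. (2015) states that a centered law with Stein kernel $\tau$ is within squared $W_2$ distance $\mathbb E\|\tau-I\|_F^2$ of the standard Gaussian. Apply it conditionally to $K^{-1/2}(z-\bar z)$. With high probability $(1-\kappa)I\preceq K\preceq CI$, so we obtain a coupling with $|z-\tilde z|^2=o(N)$ in probability.

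The set $\mathcal D=\{\mu:s_\mu\ne\tilde s_\mu\}$ has size at most $\#\{\mu:|\tilde z_\mu|\le\eta\}+|z-\tilde z|^2/\eta^2$ for every $\eta>0$. Hence $\mathbb E|\mathcal D|=o(N)$. We draw $Y$ and $\tilde Y$ so that they agree away from $\mathcal D$.

*Information.* Conditioning on $\mathcal D$ changes each mutual information by at most $H(\mathcal D)=o(N)$. The observations touching $\mathcal D$ contribute $O(\mathbb E|\mathcal D|)$, since each pair contributes $O(1/N)$ and each label at most $\log2$. The other observations are common to the two models, and given $\mathcal D$ the vectors $s$ and $\tilde s$ determine each other. ∎

## B State evolution of the algorithm

**Proposition 8.** Let $\rho>0$ and $\varepsilon>0$. Iteration (1) can be tuned so that the empirical law of $(s_\mu,\hat m_\mu)$ converges in probability to a law within $W_1$ distance $\varepsilon$ of that of $(s_o,m)$ at $q_*$. This remains true if $o(N)$ arcs and revealed labels are altered.

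In the noisy perceptron, suppose $v_\delta=\sqrt\delta\,v+Z'$ is also observed, with $Z'$ a standard Gaussian vector. Then the minimum mean squared error on $v$, divided by $M$, is at most $\kappa-q_*(\delta)+o(1)$.

*Proof.* *Stability.* Because of the degree bound, each node belongs to a bounded number of balls on which a local rule can be nonzero. So a local rule defines a uniformly Lipschitz map of $\omega\in\mathbb R^N$, and $o(N)$ alterations change its value by $o(\sqrt N)$. Since $\|X\|=O(1)$ with high probability, the same holds for the output. By Lemma 7 we may work in the noisy perceptron, and we drop the tildes.

To use $v_\delta$, set
$$a^{n+1}=\kappa\Sigma\big(I+(r_n+\delta)\kappa\Sigma\big)^{-1}(\Gamma^n+\sqrt\delta\,v_\delta),\qquad q_{n+1}=Q(r_n+\delta).$$

*Removing the signal direction.* Let $x=Xv$ and let $P_v$ project onto $v^\perp$. We can write
$$X=xv^T/|v|^2+\hat XP_v,\tag{10}$$
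where $\hat X$ is a copy of $X$ independent of $(v,v_\delta,x,z,Y)$. Condition on these variables. Consider the auxiliary iteration that keeps the formulas for $g^n$ and $a^{n+1}$, but uses
$$\omega^n=\tfrac{q_n}\kappa x+\big[\hat Xa_\perp^n-(\kappa-q_n)g^{n-1}\big],\qquad\Gamma^n=r_nv+\big[\hat X^Tg^n-d_na^n_\perp\big],\qquad a_\perp^n=a^n-\tfrac{q_n}\kappa v .$$

The brackets form a non-separable AMP. We use Theorem 1 and Corollary 2 of Berthier et al. (2020). They require uniformly Lipschitz nonlinearities, convergent normalized inner products of these at Gaussian arguments, positive limiting variances, and memory coefficients asymptotic to the expected divergences divided by $M$. They conclude that, for uniformly pseudo-Lipschitz test functions and in probability, the brackets behave as centered Gaussian vectors with i.i.d. entries. The variances are $\lim|a_\perp^n|^2/M$ and $\lim|g^n|^2/M$.

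Given $v$, the pairs $(x_\mu,z_\mu)$ are i.i.d. and $G$ is an ordinary SBM. Averages of bounded local functions therefore converge in probability to their tree values. Passing to subsequences, the required limits exist almost surely.

By induction, $|a^n|^2/M$ and $a^n\cdot v/M$ tend to $q_n$. Indeed the first bracket then has variance $q_n-q_n^2/\kappa$, which is positive for $n\ge1$, so $(z_\mu,\omega_\mu^n)$ has the tree law with $q=q_n$. The second bracket has variance $r_n$, which gives the claim at step $n+1$. The divergences tend to $d_n$ and $\kappa-q_{n+1}$, as required.

*Comparison with the true iteration.* Write $q=q_n$. Gaussian integration by parts and Gaussian regression give
$$\mathbb E[(\omega_o-qz_o)g_n]=q(1-q)\mathbb E\partial_{\omega_o}g_n,\qquad\mathbb E[x_o\mid z_o,\omega_o]=\omega_o+\tfrac{\kappa-q}{1-q}(z_o-\omega_o).$$
Combining these,
$$\alpha\mathbb E[x_og_n]-qd_n=\alpha\kappa\,\mathbb E[g_ng_*]=\kappa r_n .$$
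So the coefficient of $v$ in $X^Tg^n-d_na^n$, computed from (10), tends to $r_n$. The Gaussian limits also show that $a_\perp^n$ and $\hat X^Tg^n$ have components $o(\sqrt N)$ along $v$. The auxiliary iterates thus satisfy the true recursion up to errors $o(\sqrt N)$. By the Lipschitz property, the two iterations stay within $o(\sqrt N)$ of each other.

Finally $q_1>0$, and $r_n$ can be made arbitrarily close to $\alpha J(q_n)$. By Section 5.3, finitely many steps bring $q_n$ arbitrarily close to $q_*(\delta)$. Lemma 1 gives the first assertion. The second follows from $|a^n-v|^2/M\to\kappa-q_n$, after projecting $a^n$ onto the ball of radius $2\sqrt M$. ∎

Letting $\varepsilon\to0$ and then $\eta\to0$ in the rounding step proves Theorem 2(d) for $\rho>0$.

## C Mutual information and optimal overlap

Put $\zeta=-\log(1-\rho)$, so that each label is revealed at the arrivals of a Poisson process run for time $\zeta$. Define
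$$\ell_1(s,m)=-\log\frac{1+sm}2,\qquad\ell_2(s,m)=(1+\beta s)\log\frac{1+\beta s}{1+\beta m}-\beta(s-m).$$
Let $\mathcal O$ be any observation that is independent of $Y$ given $s$. The chain rule and the derivative formula for Poisson channels (Guo et al., 2008) give
$$\partial_\zeta\frac{I(s;Y\mid\mathcal O)}N=\min\frac1N\sum_\mu\mathbb E\ell_1(s_\mu,\hat m_\mu),\qquad
\partial_c\frac{I(s;Y\mid\mathcal O)}N=\min\frac1{2N^2}\sum_{\mu,\nu}\mathbb E\ell_2(s_\mu s_\nu,\hat m_{\mu\nu}).\tag{11}$$
The minima run over functions of $(Y,\mathcal O)$. They are attained by posterior means, and their values are expectations of bounded continuous functions of these means.

With $(s_o',m')$ an independent copy of $(s_o,m)$, set
$$e_1=\mathbb E\ell_1(s_o,m),\qquad e_2=\tfrac12\mathbb E\ell_2(s_os_o',mm').$$

### C.1 The decoupled model

Let the pairs $(z_\mu,\omega_\mu)$ be i.i.d. with the law of $(z_o,\omega_o)$, and let $\mathcal I_N(q)=I(s;Y\mid\omega)/N$.

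**Lemma 9.** Uniformly on $[0,1]$, $\mathcal I_N(q)\to\mathcal I(q):=\frac12\int_q^1J$. For $q\in(0,1)$, $\partial_\zeta\mathcal I=e_1$ and $\partial_c\mathcal I=e_2$.

*Proof.* We follow the sandwich argument of Abbe et al. (2021). The balls of radius $h$ around nodes $1$ and $2$ converge to independent trees. Reveal all labels at distance at least $h$ from both nodes. The likelihood of the graph is proportional to
$$\prod_{\rm arcs}(1+\beta s_\mu s_\nu)\;e^{-c\beta(\sum_\mu s_\mu)^2/2N}.$$
Since $\sum s_\mu=o(N)$, the exponential varies by a factor $1+o(1)$ over the remaining labels. Their posterior is therefore asymptotically the tree posterior with boundary labels.

By Lemma 1, the resulting means of $s_1$, $s_1s_2$ and $(z_1-\omega_1)/(1-q)$ are close in $L^2$ to the tree formulas without boundary labels, for large $h$. These formulas depend only on $(Y,\omega)$. By conditional Jensen, the posterior means given $(Y,\omega)$ are at least as close to them. Hence the derivatives (11) converge to $e_1$ and $e_2$.

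Next, $N\mathcal I_N=I(s;Y)-I(z;\omega)+I(z;\omega\mid Y)$. In a Gaussian channel, the derivative of the mutual information in the signal-to-noise ratio is half the minimum mean squared error (Guo et al., 2005). Here that ratio is $q/(1-q)$, so
$$-\mathcal I_N'(q)=\frac12\,\mathbb E\Big(\frac{\mathbb E[z_1\mid Y,\omega]-\omega_1}{1-q}\Big)^2\to\frac{J(q)}2 .$$
These derivatives are bounded on compact subsets of $[0,1)$, and $0\le\mathcal I_N(q)\le H(s_1\mid\omega_1)\to0$ as $q\to1$. Integration gives the claims, and monotonicity in $q$ gives uniformity. ∎

### C.2 Proof of Theorem 2(b)

By Lemma 7 we may work in the noisy perceptron. Take $\rho>0$ and define
$$\Phi(\delta)=\min_{0\le q<\kappa}\Big\{\mathcal I(q)+\frac1{2\alpha}\int_{Q(\delta)}^q(R-\delta)\Big\}\ \ge0 .$$
By (8) the unique minimizer is $q_*(\delta)$, so $\Phi(0)$ is the claimed limit. The minimizer is continuous in the parameters, and the envelope theorem gives
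$$\partial_\zeta\Phi=e_1,\qquad\partial_c\Phi=e_2,\qquad\partial_\delta\Phi=-\frac{q_*(\delta)-Q(\delta)}{2\alpha},\tag{12}$$
with $e_1,e_2$ evaluated at the minimizer.

*Upper bound.* Insert into (11) the output $\hat m_\mu$ of Proposition 8 and the products $\hat m_\mu\hat m_\nu$, shrunk slightly toward $0$ so that the losses are bounded. This gives $\limsup\partial_\zeta i_N\le e_1$ and $\limsup\partial_ci_N\le e_2$. Integrate along the segment from $(0,0)$, where $i_N=0$, to $(c,\zeta)$. By Fatou's lemma and (12), $\limsup i_N\le\Phi(0)$.

*Lower bound.* We have
$$I(s;Y\mid F)=I(s;Y\mid F,v_\delta)+I(v_\delta;Y\mid F)\ge I(s;Y\mid F,v)+I(v;v_\delta)-I(v;v_\delta\mid F,Y).$$
Given $v$, the model is the decoupled one with $q=|v|^2/(|v|^2+(1-\kappa)M)\to\kappa$. So the first term is $N\mathcal I(\kappa)+o(N)$. For the other two, the Gaussian derivative formula and Proposition 8 give
$$\liminf i_N\ge\mathcal I(\kappa)+\frac1{2\alpha}\int_0^\delta\big(q_*(\delta')-Q(\delta')\big)d\delta'=\mathcal I(\kappa)+\Phi(0)-\Phi(\delta).$$
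As $\delta\to\infty$, $\Phi(\delta)\le\mathcal I(Q(\delta))\to\mathcal I(\kappa)$. Thus $i_N\to\Phi(0)$.

The case $\rho=0$ follows because $i_N$ and $\mathcal I$, hence also $\Phi(0)$, are $(\log2)$-Lipschitz in $\zeta$. ∎

### C.3 Proof of Theorem 2(c)

We return to the deep model and first take $\rho>0$. By (11), $i_N$ is concave in $\zeta$. Its limit is differentiable, so $\partial_\zeta i_N\to e_1$. The posterior means $\bar s_\mu=\mathbb E[s_\mu\mid F,Y]$ therefore have average loss $\ell_1$ tending to $e_1$.

The algorithm comes arbitrarily close to the same loss. Its excess loss is an average Kullback–Leibler divergence, so Pinsker's inequality makes $\limsup\frac1N\sum_\mu\mathbb E|\bar s_\mu-\hat m_\mu|$ arbitrarily small. Hence
$$\sup_{\hat s}\mathbb E\frac{\hat s\cdot s}N=\frac1N\sum_\mu\mathbb E|\bar s_\mu|\to q_S^* .$$

Now let $\rho\ge0$ and take any estimator. Reveal each label again with a small independent probability, and multiply $\hat s$ by the sign of its correlation with these labels. Its expected signed overlap becomes at least $\mathbb Eq_S-o(1)$. So $\limsup q_S^{\rm opt}\le q_S^*(\rho')$ for every $\rho'>\rho$, and Corollary 6 lets $\rho'\downarrow\rho$. The matching lower bound is part (d). ∎

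## D Initialization in the unsupervised case

It remains to prove Theorem 2(d) for $\rho=0$. By Corollary 6 we may assume $\lambda^2T>1$.

### D.1 A matrix correlated with the labels

Let $\Pi=I-\mathbf 1\mathbf 1^T/N$, $S=\operatorname{diag}(s)$ and
$$U=\Pi\Big(I+\frac{2\kappa}\pi(FF^T-I)\Big)\Pi .$$
With high probability $\|U\|=O(1)$, $\sum s_\mu=o(N)$, and
$$\operatorname{tr}U^2=(T+o(1))N,\qquad\operatorname{tr}(U^2S)=o(N),\qquad s^TUs=(T+o(1))N.\tag{13}$$
The projection $\Pi$ does not affect these limits. The first two hold because $|F_\mu|^2\to1$ in $L^2$ and $\sum_{\nu\ne\mu}(F_\mu\cdot F_\nu)^2\to\alpha\chi$ in $L^1$. For the third, Lemma 7 and (10) give $X^Ts=\alpha\sqrt{2/\pi}\,v+\sqrt\alpha\,Z+o(\sqrt N)$, with $Z$ a standard Gaussian vector independent of $v$. Hence $|F^Ts|^2/N\to1+2\alpha\kappa\chi/\pi$.

Condition on such $(F,s)$. For an arc $e=(\mu,\nu)$ put $E_e=\mathbf e_\mu\mathbf e_\nu^T+\mathbf e_\nu\mathbf e_\mu^T$, with $\mathbf e_\mu$ the standard basis vectors. Let $\ell$ be an even integer close to $C_0\log N$, with $C_0$ large, and define
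$$P=\sum_{e_1,\dots,e_\ell\ \text{distinct arcs}}UE_{e_1}UE_{e_2}\cdots E_{e_\ell}U,\qquad\vartheta=c\beta\,\frac{s^TUs}N .$$

**Lemma 10.** $\mathbb E\|P\|_F^2=O(\vartheta^{2\ell})$, and $s^TPs/N=(T+o(1))\vartheta^\ell$ in probability.

*Proof.* We use the Mecke formula for sums over distinct points of a Poisson process. Since $U\mathbf 1=0$, it gives $\mathbb EP=U(\frac{c\beta}Nss^TU)^\ell$.

It also expresses second moments as sums over partial matchings between the positions of two copies of the product. An unmatched position is replaced by $\frac{c\beta}Nss^T$. A matched pair is replaced by
$$\frac cN\sum_{\mu,\nu}(1+\beta s_\mu s_\nu)\;\mathbf e_\mu\mathbf e_\nu^T\otimes(\mathbf e_\mu\mathbf e_\nu^T+\mathbf e_\nu\mathbf e_\mu^T).$$
Expanding, each matched pair has one of two orientations, and a type $\iota\in\{0,1\}$ that inserts $S^\iota$ at both of its indices.

*Loops.* With $k\ge1$ matched pairs, each copy is cut into $k+1$ *strands*. A strand with no unmatched position equals $U$. A strand with $j\ge1$ unmatched positions has rank one and norm at most $C|\vartheta|^j$.

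In $\operatorname{tr}PP^T$ the strands close into loops that alternate between the two copies, and each loop contributes a trace. Call a loop *free* if all its strands equal $U$. Each trace is bounded by the product of the norms of its strands, times $N$ if the loop is free. A free loop with two strands is of one of two kinds:

- a *square*, joining two matched pairs that are adjacent in both copies;
- a *cap*, formed by the two leftmost strands or the two rightmost strands.

Every other free loop has at least four strands.

*Ladders.* The squares link the matched pairs into $b$ maximal chains, which we call *ladders*. There are at most $(2\ell^3)^b$ oriented matchings with $b$ ladders. A square contributes $\operatorname{tr}(S^\iota US^{\iota'}U)$. By (13), its absolute value is at most $(T+o(1))N$ if $\iota=\iota'$, and $o(N)$ otherwise. Summed over types, a ladder of $j$ pairs therefore has weight at most $\frac{2c}N(cT+o(1))^{j-1}$.

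There remain $2b+2$ strands outside the squares. Suppose they form $f$ free loops, of which $u\le2$ are caps. Since $\vartheta^2\to c\lambda^2T^2>cT$, the matching contributes at most
$$C^bN^{f-b}\varrho^k\,\vartheta^{2\ell}$$
for a constant $\varrho<1$. We sum these bounds.

- If $k=\ell$, then $f\le(b+3)/2$. The total is at most $C\ell^3N\varrho^\ell\vartheta^{2\ell}=o(\vartheta^{2\ell})$, for $C_0$ large.
- If $k<\ell$, at least two strands have rank one, so $f\le(b+u)/2$. No ladder touches two caps, so $u\le b$.
  - The terms with $u<b$ total at most $\vartheta^{2\ell}\sum_{b\ge1}(C\ell^3)^bN^{-\max(1,b-2)/2}=o(\vartheta^{2\ell})$.
  - If $u=b$, each ladder is determined by its cap and its length. These terms form a convergent geometric sum and total $O(\vartheta^{2\ell})$.

The empty matching gives $\|\mathbb EP\|_F^2=O(\vartheta^{2\ell})$. This proves the first claim.

In $(s^TPs/N)^2$ the four end strands are contracted with unit vectors, so they lie in no free loop. Thus $f\le(b-1)/2$, and the nonempty matchings total $o(\vartheta^{2\ell})$. Chebyshev's inequality finishes the proof. ∎

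**Computation.** We use color coding (Alon et al., 1995). Color the arcs uniformly with $\ell$ colors, keep the tuples whose colors are all distinct, and multiply by $\ell^\ell/\ell!\le e^\ell$. Dynamic programming over sets of colors evaluates this sum in time $2^\ell N^{O(1)}$.

Average over $\lceil e^\ell\rceil$ independent colorings. The mean is unchanged. In the second moment, each matching is multiplied by a number in $[0,2]$ that depends only on $k$ and equals $1$ for $k=0$. So Lemma 10 holds for this symmetric, polynomial-time matrix, which we now call $P$.

### D.2 From a weak estimate to noisy labels

Split the arcs at random into $G_1,G_2,G_3$, with proportions $1-2\varepsilon,\varepsilon,\varepsilon$, where $(1-2\varepsilon)\lambda^2T>1$. The three graphs are independent given $s$.

*Candidates.* Compute $P$ from $G_1$. By Lemma 10 there is $\eta>0$ such that $s^TPs>\eta N\|P\|_F$ with probability at least $1-\varepsilon$. We work on this event.

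Let $n_0=\lceil4/\eta^2\rceil$. Beyond the $n_0$ largest, the eigenvalues have absolute value at most $\eta\|P\|_F/2$. So one of the leading $n_0$ unit eigenvectors $x$ satisfies $(x\cdot s)^2\ge\eta N/2n_0$. For each of them, truncate the entries of $\sqrt Nx$ at a large constant, center, and rescale into $[-1,1]^N$. One of the resulting vectors $f$ has $|f\cdot s|\ge2\eta_0N$, for a constant $\eta_0>0$.

*Calibration.* Each candidate is centered, so
$$\sum_{(\mu,\nu)\in G_2}f_\mu f_\nu=\frac{\varepsilon c\beta}{2N}(f\cdot s)^2+O_{\mathbb P}(\sqrt N).$$
We can thus select a candidate and scale it down so that $|f\cdot s|=(\eta_0+o(1))N$. Unbiased rounding gives $\sigma\in\{\pm1\}^N$ with the same property and $\sum\sigma_\mu=o(N)$.

*Noisy labels.* If node $\mu$ has exactly one outgoing arc $(\mu,\nu)$ in $G_3$, put $y_\mu=\sigma_\nu$. Otherwise put $y_\mu=0$. Given all earlier variables, the numbers of arcs from $\mu$ to $\{\sigma=\pm1\}$ are independent Poisson variables, with means
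$$\tfrac{\varepsilon c}4\big(1\pm\varsigma|\beta|\eta_0s_\mu\big)+o(1),\qquad\varsigma=\operatorname{sign}(\beta\,\sigma\cdot s).$$
Hence $y$ can be coupled to agree with $\varsigma y^\circ$ outside $o(N)$ nodes. Here $y^\circ$ consists of noisy revealed labels with known fixed parameters, independent of $(F,G_1)$ given $s$.

*Conclusion.* Run (1) on $(F,G_1,y)$. The law of $(F,s,G_1)$ is invariant under $s\mapsto-s$. So Proposition 8 applies both to $y^\circ$ with labels $s$ and to $-y^\circ$ with labels $-s$. By its stability statement it applies to $y$, up to a global sign.

By the monotonicity in Lemma 1 and Section 5.3, the resulting overlap is, up to an arbitrarily small error, at least the value of $q_S^*$ for $\rho=0$ and average degree $(1-2\varepsilon)c$. Since $q_*>0$, this value tends to $q_S^*$ as $\varepsilon\to0$. This completes the proof of Theorem 2. ∎

## References

E. Abbe, E. Cornacchia, Y. Gu and Y. Polyanskiy. Stochastic block model entropy and broadcasting on trees with survey. *COLT*, 2021. arXiv:2101.12601.

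N. Alon, R. Yuster and U. Zwick. Color-coding. *Journal of the ACM*, 1995.

B. Aubin, B. Loureiro, A. Maillard, F. Krzakala and L. Zdeborová. The spiked matrix model with generative priors. *NeurIPS*, 2019.

J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.

R. Berthier, A. Montanari and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Information and Inference*, 2020. arXiv:1708.03950.

F. Camilli, D. Tieplova, E. Bergamin and J. Barbier. Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime. *COLT*, 2025. arXiv:2505.03577.

H. Cui, F. Krzakala and L. Zdeborová. Bayes-optimal learning of deep random networks of extensive-width. *ICML*, 2023.

Y. Deshpande, E. Abbe and A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Information and Inference*, 2017.

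O. Duranthon and L. Zdeborová. Neural-prior stochastic block model. arXiv:2303.09995, 2023.

W. Evans, C. Kenyon, Y. Peres and L. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 2000.

S. Favaro, B. Hanin, D. Marinucci, I. Nourdin and G. Peccati. Quantitative CLTs in deep neural networks. arXiv:2307.06092, 2023.

S. Gong, D. Huang and Z. Li. Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173, 2026.

D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 2005.

D. Guo, S. Shamai and S. Verdú. Mutual information and conditional mean estimation in Poisson channels. *IEEE Transactions on Information Theory*, 2008.

S. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.

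M. Ledoux, I. Nourdin and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *Geometric and Functional Analysis*, 2015. arXiv:1403.5855.

C. Lu and S. Sen. Contextual stochastic block model: sharp thresholds and contiguity. arXiv:2011.09841, 2020.

E. Mossel, J. Neeman and A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. *Annals of Applied Probability*, 2016.

Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory*, 2016.

Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242, 2022.
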